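# The Cost of Descent in the Nonlinear Regime for Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton flow reduces the loss of a Physics-Informed Neural Network (PINN) at a rate independent of the spectrum of the Neural Tangent Kernel (NTK). For linear PDEs, its discretizations inherit this property. We show that for nonlinear PDEs the property can be lost once the steps are required to lower the loss. Our example is the travelling-wave problem for the viscous Burgers' equation at Reynolds number $\ell$. From a slightly misplaced shock, the flow halves the error in bounded time. Up to constants, Gauss-Newton with line search needs at least $e^{\ell/2}$ steps, and Levenberg-Marquardt with a gain ratio test needs at least $e^{\ell/3}$, whatever the damping. We determine the optimal exponent for descent methods of every order. A single uphill Gauss-Newton step achieves the same goal. We also prove exponential lower bounds for line search from the standard random initialization, and for methods with inexact residuals from any initialization.

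## 1 Introduction

PINNs [2] solve a PDE by minimizing its squared residual. Gradient descent is slow at this task because the NTK is badly conditioned [3], and second-order methods are a common remedy [4]. Bonfanti, Bruno and Cipriani [1] gave two reasons to use them for nonlinear PDEs. First, the Hessian of the residual does not vanish at infinite width. Second, while the Jacobian has full rank, the Gauss-Newton flow damps every component of the residual at rate one.

In computations, the flow is replaced by finite steps that must pass a descent test. We ask whether the second result extends to such algorithms. It does not, and the obstruction is the non-vanishing Hessian.

**Related works.** For linear PDEs, discrete Gauss-Newton training of wide networks converges at a rate independent of the Gram matrix [5]. Regularized second-order methods for the continuous loss of a linear PDE are analyzed in [6]. For general losses, [7] obtains a rate independent of the condition number near a minimizer.

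Lower bounds for second-order methods are known on constructed worst-case instances [8, 9]. Jarre [10] showed that piecewise linear descent paths for Nesterov's Chebyshev-Rosenbrock function need exponentially many segments. The slowness of Levenberg-Marquardt (LM) in narrow curved valleys motivated geodesic acceleration [11]. Closest to our exponents is the work of Brooks [12]. He predicted heuristically that a method of order $p$ needs $\varepsilon^{-1/(p+1)}$ steps in a valley of width $\varepsilon$, and measured larger exponents on a planar example. That residual tests can reject good Newton steps is also a classical observation [13].

The exponential sensitivity of a Burgers shock to its boundary data is well known [14, 15]. Misplaced shocks in PINNs are attributed to sampling in [16], whereas our obstruction is present for the exact loss.

**Our contributions.** We prove two inequalities, uniform in the viscosity, that limit how far a descent method can move when its loss is small. They yield:

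- lower bounds for line search, for LM and for methods of every order, with the optimal exponent in each class of runs (Theorem 4.1);
- an exponential lower bound for line search from random initialization (Theorem 4.3);
- an exponential lower bound from any initialization when residuals are inexact (Theorem 4.4);
- a finite network on which the full-rank hypothesis of [1] holds for all times while LM stalls (Proposition 4.5).

To our knowledge, no matching bounds of this kind were known for a PDE.

Section 2 introduces the problem, Section 3 bounds the length of a step, and Section 4 derives the lower bounds.

## 2 Physics-Informed Neural Networks for Burgers' Equation

A wave of speed $c$ for the viscous Burgers' equation, entering a fluid at rest, leads to
$$\mathcal Ru:=(u-c)u'-\nu u''=0\ \text{ on }(0,1),\qquad u(0)=2c,\quad u(1)=0. \tag{1}$$
We fix $c\ge1$ and set
$$\ell=c/\nu,\qquad \varepsilon=c\,e^{-\ell/2}.$$
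Constants $C$ may change from line to line. They may depend on $c$ and on the parameters $\alpha,p,\beta,\Gamma$ introduced below, but never on $\nu$. All statements are for sufficiently large $\ell$.

For $u\in H^2(0,1)$, the residual and the PINN loss are
$$\rho(u)=(\mathcal Ru,\ u(0)-2c,\ u(1))\in L^2(0,1)\times\mathbb R^2,\qquad L(u)=\tfrac12\|\rho(u)\|^2 .$$
Since $\mathcal R$ is quadratic,
$$\rho(u+\delta)=\rho(u)+J(u)\delta+Q(\delta), \tag{2}$$
where $J(u)\delta=\big(((u-c)\delta)'-\nu\delta'',\delta(0),\delta(1)\big)$ and $Q(\delta)=(\delta\delta',0,0)$. The term $Q$ is the part of the Hessian that survives at infinite width.

The network is that of [1],
$$\mathcal N_\theta(x)=m^{-1/2}\,W^1\cdot\tanh(W^0x+b^0)+b^1,$$
initialized with independent standard Gaussian parameters $\theta_0$. We describe training through the functions it produces. A *run* is a sequence $u_0,u_1,\ldots$ in $H^2$, and we write $\delta_k=u_{k+1}-u_k$, $\rho_k=\rho(u_k)$ and $J_k=J(u_k)$.

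A model is *affine* if its output is affine in its parameters, as for random features or the NTK limit. Algorithms are understood in affine models until Section 4.2.

**Lemma 2.1.**

(i) *The map $\rho:H^2\to L^2\times\mathbb R^2$ is a diffeomorphism, and $\|u-c\|_\infty\le c+2\|\rho(u)\|$. In particular, (1) has a unique solution $u_*$.*

(ii) *If $\|\rho(u)\|\le1/\ell$, then $\|u-u_*\|_\infty\le Ce^{\ell/2}\|\rho(u)\|$.*

(iii) *For $s\in[0,1]$, the function $U_s=\rho^{-1}(0,0,s\varepsilon)$ satisfies $s/C\le\|U_s-u_*\|_\infty\le Cs$.*

*Proof.* These facts are essentially classical. Appendix A proves them in the form we need. ∎

The function $U_s$ is a shock displaced by a fraction of its width. By (i), the Gauss-Newton flow $\partial_tu=-J(u)^{-1}\rho(u)$ exists globally from every initial function, and
$$\rho(u(t))=e^{-t}\rho(u(0)). \tag{3}$$
This is the most favorable case of the convergence theorem of [1]. By (ii), from a bounded initial loss the flow reaches any fixed accuracy in time $\ell/2+O(1)$.

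## 3 The Hessian and the Length of a Step

### 3.1 Line search and Levenberg-Marquardt

Fix $\alpha\in(0,\frac12]$. *Gauss-Newton with Armijo line search* takes $\delta_k=\eta_kd_k$ with $\eta_k\in(0,1]$, where
$$\|\rho_k+J_kd_k\|\le e^{-\ell}\|\rho_k\|,\qquad \|\rho_{k+1}\|\le(1-\alpha\eta_k)\|\rho_k\|. \tag{A}$$
With exact directions, this is the Euler discretization of the flow.

An *LM step* minimizes $\|\rho_k+J_k\delta\|^2+\lambda_k|\delta|^2$ over a linear space of functions. The space, its Hilbert norm $|\cdot|$ and the damping $\lambda_k\ge0$ may all change with $k$. Optimality gives $\langle\rho_k+J_k\delta_k,J_k\delta_k\rangle\le0$. Hence the predicted decrease $\|\rho_k\|^2-\|\rho_k+J_k\delta_k\|^2$ is at least $\|J_k\delta_k\|^2$.

The *gain ratio test* accepts a step if the actual decrease is at least $\alpha$ times the predicted one. Every accepted LM step therefore satisfies
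$$\alpha\|J_k\delta_k\|^2\le\|\rho_k\|^2-\|\rho_{k+1}\|^2. \tag{G}$$

**Theorem 3.1.** *Every run satisfies*
$$\|u_n-u_0\|_\infty^2\le n\Big(2\|\rho_0\|+2\|\rho_n\|+\sum_{k<n}\big(\|J_k\delta_k\|^2+2\|J_k\delta_k\|\big)\Big). \tag{4}$$
*If $\|\rho_0\|\le1$, the right-hand side is at most $12\alpha^{-1}n\|\rho_0\|$ under (A), and at most $7\alpha^{-1}n^{3/2}\|\rho_0\|$ under (G).*

*Proof.* Let $S=\sum_{k<n}\delta_k^2$, so that $(u_n-u_0)^2\le nS$ pointwise. Since $\delta_k(0)$ is a component of $J_k\delta_k$, we have $S(0)\le\sum\|J_k\delta_k\|^2$. Summing (2) shows that $S'/2$ is the first component of $\rho_n-\rho_0-\sum J_k\delta_k$. Integration gives (4).

Under (A),
$$\|J_k\delta_k\|\le2\eta_k\|\rho_k\|\le\min\{2,\ 2\alpha^{-1}(\|\rho_k\|-\|\rho_{k+1}\|)\}.$$
Under (G), $\sum\|J_k\delta_k\|^2\le\|\rho_0\|^2/\alpha$, and hence $\sum\|J_k\delta_k\|\le\sqrt{n/\alpha}\,\|\rho_0\|$. Insert these bounds in (4). ∎

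### 3.2 Methods of arbitrary order

A step has *order $p$* if it follows a continuous path in $H^2$ from $u_k$ to $u_{k+1}$ inside an affine subspace of dimension at most $p$. Straight steps have order one, dogleg and geodesically accelerated steps have order two, and polynomial arcs of degree $p$ have order $p$. The *excursion* $\omega_k$ is the maximum of $\|\rho(u)-\rho_k\|$ along the path.

Fix $\Gamma\ge2$ and $\beta\in[0,1]$. A run has *type $(p,\beta)$* if its loss is nonincreasing, its steps have order $p$, and
$$\omega_k\le\Gamma\,\|\rho_k\|^{\beta}\,\big(\|\rho_k\|-\|\rho_{k+1}\|\big)^{1-\beta}. \tag{5}$$
The cases $\beta=0$ and $\beta=\frac12$ are analogues of (A) and (G). For $\beta=1$ the last factor is read as $1$, and (5) holds whenever the loss along each step stays at most its starting value. The directions are unrestricted. They may be computed from exact Hessians, or even from $u_*$.

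For example, LM with any test that enforces descent has type $(1,1)$. Indeed, for $t\in[0,1]$, (2) gives the convex combination
$$\rho(u_k+t\delta_k)=(1-t)\rho_k+t(1-t)(\rho_k+J_k\delta_k)+t^2\rho_{k+1}. \tag{6}$$

**Theorem 3.2.** *A step of order $p$ with $\|\rho_k\|,\|\rho_{k+1}\|\le1$ satisfies*
$$\|\delta_k\|_\infty^{p+1}\le C\omega_k. \tag{7}$$
*Consequently, a run of type $(p,\beta)$ with $\|\rho_0\|\le1$ satisfies*
$$\|u_n-u_0\|_\infty^{p+1}\le Cn^{p+\beta}\|\rho_0\|.$$

*Proof.* See Appendix B. The displacement along the step solves a Bernoulli equation up to an error $C\omega_k$. Its values at $p+1$ nearby points therefore follow a rational curve. A piece of that curve of length $h$ departs from every hyperplane by at least $h^{p+1}/C$. ∎

## 4 Lower Bounds on Convergence

We first show that the exponents of Section 3 are optimal.

**Theorem 4.1.** *There is $s_0\in(0,1]$, independent of $\nu$, with the following properties. Start from $u_0=U_{s_0}$, and let $n$ be the number of steps needed to halve the error $\|u_k-u_*\|_\infty$.*

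(i) *The Gauss-Newton flow halves the error in time $C$. Full Gauss-Newton steps give $n=1$ and error at most $C2^{-2^k}$ after $k$ steps, but $L(u_1)\ge e^{\ell}L(u_0)/C$.*

(ii) *Under (A), $n\ge e^{\ell/2}/C$. Exact directions with backtracking achieve $n\le C\ell e^{\ell/2}$.*

(iii) *Under (G), $n\ge e^{\ell/3}/C$. Some run satisfying (G) achieves $n\le C\ell e^{\ell/3}$.*

(iv) *For type $(p,\beta)$, $n\ge e^{\ell/(2p+2\beta)}/C$. Some run of this type achieves $n\le C\ell e^{\ell/(2p+2\beta)}$.*

*Proof.* We have $\|\rho_0\|=s_0\varepsilon$, and halving the error requires $\|u_n-u_0\|_\infty\ge s_0/C$. Theorems 3.1 and 3.2 give the lower bounds on $n$. The remaining claims are proved in Appendix C. ∎

Conditioning alone does not explain these bounds. The linearization of (1) at $u_*$ is equally ill-conditioned, but one Gauss-Newton step solves it and passes every test above. Table 1 compares the two cases.

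| | **Linearized PDE** | **Burgers' equation** |
|---|---|---|
| Gauss-Newton flow (time) | $O(1)$ | $O(1)$ |
| Full steps, no test | $1$ | $1$ |
| Line search (A) | $1$ | $e^{\ell/2}$ |
| Gain ratio condition (G) | $1$ | $e^{\ell/3}$ |
| Type $(p,\beta)$ | $1$ | $e^{\ell/(2p+2\beta)}$ |

*Table 1: Least cost of halving the error in each class, up to a factor $C\ell$ in the exponential entries.*

**Remark 4.2.** The cost in (iv) is of order $\varepsilon^{-1/(p+\beta)}$. For $\beta=1$, this is the law predicted in [12]. For $\beta=\frac12$ and $p=1,\dots,4$, the exponents are $0.667$, $0.400$, $0.286$, $0.222$, while those measured in [12] are $0.660$, $0.392$, $0.265$, $0.203$. This suggests an explanation for the discrepancy reported there, although our theorem concerns a different problem.

### 4.1 The role of the initialization

A special starting point is not needed for exponential slowness. From random initialization, line search makes the loss exponentially small before the shock is in place.

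**Theorem 4.3.** *Let $u_0=\mathcal N_{\theta_0}$, with any width $m$. With probability at least $1-C_0/c^2$, where $C_0$ is an absolute constant, every run satisfying (A) obeys*
$$u_*-u_k\ge c/2\quad\text{on }[\tfrac18,\tfrac12]\qquad\text{for all }k\le e^{\alpha\ell/400}.$$

*Proof.* See Appendix D. The shock enters from the left boundary and advances by at most $O(\eta_k)$ shock widths in step $k$. Before it can approach the center, $\sum\eta_k$ must be of order $\ell$. The Armijo test has then made the loss exponentially small, and Theorem 3.1 applies. ∎

We can allow arbitrary damping and initialization if residuals are known only to a relative accuracy $\vartheta\in(0,\frac12]$. Consider a possibly randomized algorithm that knows $c$ and $\nu$, and hence all Jacobians and Hessians. It learns the prescribed value at $x=1$ only through residual evaluations.

In iteration $k$, the algorithm chooses a trial function $v_k$ and receives a vector within distance $\vartheta\|\rho(v_k)\|$ of $\rho(v_k)$. It then selects $u_{k+1}\in\{u_k,v_k\}$. Here $\rho$ is the residual for the prescribed value. We assume:

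(a) the trial is accepted whenever $\|\rho(v_k)\|<\|\rho_k\|/\Gamma$;

(b) accepted steps have order $p$, and $\|\rho\|\le\Gamma\min_{i\le k}\|\rho_i\|$ along them.

By (6), LM with the gain ratio test, run on the received vectors, meets these conditions with $p=1$ and $\Gamma=5$.

**Theorem 4.4.** *Let $n\le(\vartheta e^{\ell/2})^{1/(p+1)}/C$. For every such algorithm and every initialization, there are a boundary value $u(1)\in\{0,\varepsilon\}$ and admissible evaluation errors for which $u_n$ has uniform error at least $1/C$ with probability at least $\frac12$.*

*Proof.* We use the standard two-instance argument. The two solutions are $U_0$ and $U_1$, and the two residual maps $\rho^0,\rho^1$ differ by a vector of norm $\varepsilon$. Answer exactly in the first problem. In the second, return $\rho^0(v)$ if $\|\rho^0(v)\|\ge2\varepsilon/\vartheta$, and answer exactly otherwise. These answers are admissible.

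Fix the random seed. The runs coincide up to the first trial $v_j$ with $\|\rho^0(v_j)\|<2\varepsilon/\vartheta$. If there is none with $j<n$, they end at the same function. If both accept $v_j$, they share that iterate. If one rejects it, (a) bounds the residual of the shared iterate $u_j$. In either case, a shared iterate has both residual norms at most $4\Gamma\varepsilon/\vartheta$.

By (b), all later residual norms and excursions are $O(\varepsilon/\vartheta)$. They are below $1$ by the hypothesis on $n\ge1$. Excursions do not depend on the boundary value, so (7) applies to both runs. Their final iterates thus differ by $O(n(\varepsilon/\vartheta)^{1/(p+1)})$, which is at most $\frac12\|U_1-U_0\|_\infty$.

For every seed, one of the two errors is therefore at least $\frac14\|U_1-U_0\|_\infty\ge1/C$. ∎

### 4.2 Finite networks and collocation

We now train all parameters of a finite network that corrects a misplaced shock:
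$$u_\theta=U_1+(\varepsilon/\ell)\,\mathcal N_\theta .$$
Let $L_N(\theta)$ be the loss with its integral replaced by the average over the points $x_i=(i-\frac12)/N$.

**Proposition 4.5.** *Fix any $\underline\lambda>0$. For $N$ large enough and then $m$ large enough, the following hold with probability at least $0.99$. The constant $C$ is independent of $\underline\lambda$, $N$ and $m$.*

(i) *Along the Gauss-Newton flow of $L_N$, the Jacobian has full rank for all $t\ge0$, and $L_N(\theta(t))=e^{-2t}L_N(\theta_0)$.*

(ii) *Every LM run in parameter space, with dampings $\lambda_k\ge\underline\lambda$ and the gain ratio test, satisfies*
$$L_N(\theta_k)\ge L_N(\theta_0)/C,\qquad \|u_{\theta_k}-u_*\|_\infty\ge1/C\qquad\text{for all }k\le e^{\ell/3}/C.$$

*Proof.* See Appendix E. ∎

### 4.3 Limitations and possible solutions

Our results are asymptotic, the constants in Theorem 4.3 are far from optimized, and we report no experiments. The example is a steady problem, distinct from the time-dependent benchmark of [1]. The upper bounds in Theorem 4.1(iii)–(iv) hold for suitable runs in each class, and LM with a given kernel may be slower. We do not prove that damped LM with exact residuals stalls from the standard random initialization. Networks far from the NTK regime can also take curved steps that lie outside our classes.

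Theorem 4.1(i) points to a remedy: relaxing descent removes the obstruction near the solution, whereas raising the order only lowers the exponent. Tests based on the size of the Newton correction [13] are natural candidates.

## 5 Conclusion

The rate-one convergence of the Gauss-Newton flow does not extend to its descent discretizations for nonlinear PDEs. This already fails for a scalar quadratic equation whose Jacobian is invertible everywhere. There the non-vanishing Hessian makes the number of steps a power of the condition number, with an exponent determined by the order of the method and its acceptance test.

## Supplemental Material

- Appendix A: Proof of Lemma 2.1
- Appendix B: Proof of Theorem 3.2
- Appendix C: Proof of Theorem 4.1
- Appendix D: Proof of Theorem 4.3
- Appendix E: Proof of Proposition 4.5

The *rescaling* of $u$ is the function $w$ on $[0,\ell]$ defined by $u(x)=2c\,w(\ell x)$. With $y=\ell x$,
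$$\mathcal Ru=-2c^2\ell\,\partial_yF[w],\qquad F[w]:=w'+w-w^2. \tag{8}$$
Write $\operatorname{osc}f=\max f-\min f$. Integrating (8) and using $c\ge1$ gives $\operatorname{osc}F[w]\le\|\mathcal Ru\|_{L^2}$. The same estimate applies to differences and linearizations of the two sides of (8).

## A Proof of Lemma 2.1

**Lemma A.1.** *Let $e'+ae=\zeta$ on $[0,\ell]$, with $|a|\le M$ and $M\ge1$. If $\operatorname{osc}\zeta$, $|e(0)|$ and $|e(\ell)|$ are at most $\omega$, then*
$$\|\zeta\|_\infty\le3\exp(M)\,\omega,\qquad \|e\|_\infty\le4\exp(M+M\ell/2)\,\omega .$$

*Proof.* Put $\mu(y)=\exp\int_0^ya$. Then $\int_0^\ell\mu\zeta=[\mu e]_0^\ell$ and $\int_0^\ell\mu\ge\exp(-M)\max\{\mu(0),\mu(\ell)\}$. So the $\mu$-weighted mean of $\zeta$ has modulus at most $2\exp(M)\omega$, which gives the first bound. Grönwall's inequality from the nearer endpoint gives the second. ∎

*Part (i).* Let $v=u-c$ and $b=c+\|\rho(u)\|$, so that $|v(0)|,|v(1)|\le b$. The flux $\mathcal F=v^2/2-\nu v'$ satisfies $\mathcal F'=\mathcal Ru$.

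Suppose $|v|$ has a maximum $M>b$ at $x_0$. If $v(x_0)>0$, let $x_1$ be the last point before $x_0$ with $v=b$. Otherwise, let $x_1$ be the first point after $x_0$ with $v=-b$. In both cases $v'(x_1)\ge0$, so
$$(M^2-b^2)/2\le\mathcal F(x_0)-\mathcal F(x_1)\le\|\rho(u)\|.$$
As $c\ge1$, this gives $M\le c+2\|\rho(u)\|$. In rescaled form,
$$|1-2w|\le1+2\|\rho(u)\|. \tag{9}$$

For fixed $\nu$, a bound on $\rho(u)$ now bounds the mean and oscillation of $\mathcal F$, hence $\|u'\|_\infty$, and hence $\|u\|_{H^2}$. The map $\rho$ is a compact perturbation of the isomorphism $u\mapsto(-\nu u'',u(0),u(1))$, so it is proper. Each $J(u)$ is Fredholm of index zero, and is injective by Lemma A.1 with $\omega=0$. By the Hadamard-Caccioppoli theorem, a proper local diffeomorphism between Banach spaces is a diffeomorphism.

*Part (ii).* The difference $e=w-w_*$ solves $e'+(1-w-w_*)e=F[w]-F[w_*]$. By (9), Lemma A.1 applies with $M=1+2/\ell$ and $\omega=\|\rho(u)\|$.

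*Part (iii).* The functions given by
$$2w(y)-1=-A\tanh\big(A(y-\ell/2-q)/2\big),\qquad A=1+a\,e^{-\ell/2}, \tag{10}$$
have constant $F[w]=(1-A^2)/4$. Define $T_\ell(a,q)=2e^{\ell/2}(w(0)-1,w(\ell))$. Expanding $\tanh$ at infinity shows that
$$T_\ell(a,q)\to T(a,q)=(a-2e^{-q},\ 2e^q-a)$$
locally uniformly on $\mathbb C^2$, and therefore with all derivatives.

The components of $T$ sum to $4\sinh q$, so $T$ is a diffeomorphism of $\mathbb R^2$. By the inverse function theorem, for large $\ell$ the equation $T_\ell(a,q)=(0,s)$ has a smooth solution on $s\in[0,1]$. It converges with all derivatives to $T^{-1}(0,s)$. In particular $q'(s)\to(16+s^2)^{-1/2}$. By uniqueness, this solution describes the rescaling $V_s$ of $U_s$.

Differentiating (10) gives $\partial_sV_s(\ell/2)\ge1/C$ and
$$\|\partial_s^jV_s\|_{C^2[0,\ell]}\le C_j,\qquad |\partial_sV_s(y)|\le Ce^{-|y-\ell/2|}. \tag{11}$$
This proves (iii). By symmetry $q(0)=0$, so $u_*\ge c$ on $[0,\frac12]$. ∎

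## B Proof of Theorem 3.2

Write $\omega=\omega_k$. Both endpoints of the step are bounded by Lemma 2.1(i), so we may assume $\omega\le1$. Let $w_t$, $t\in[0,1]$, be the rescaled path. By (9), $|1-2w_t|\le5$.

**Reduction to a Bernoulli equation.** The displacement $e_t=w_t-w_0$ satisfies $|e_t|\le5$ and
$$e_t'+(1-w_0-w_t)e_t=\zeta_t:=F[w_t]-F[w_0].$$
Its boundary values and $\operatorname{osc}\zeta_t$ are bounded by $\omega$. With $a=1-2w_0$, Lemma A.1 gives
$$e_t'+ae_t=e_t^2+\zeta_t,\qquad\|\zeta_t\|_\infty\le C\omega. \tag{12}$$

Let $y_0$ maximize $|e_1|$, and let $I\subset[0,\ell]$ be a unit interval with endpoint $y_0$. On $I$ define
$$A(y)=\exp\Big(-\int_{y_0}^ya\Big),\qquad B(y)=\int_{y_0}^yA .$$
Then $\exp(-5)\le A\le\exp(5)$. For $|\xi|\le h_0:=\frac12\exp(-5)$, the function $\xi A/(1-\xi B)$ is bounded by $1$, equals $\xi$ at $y_0$, and solves (12) without $\zeta_t$. Whenever $e_t(y_0)=\xi$, Grönwall's inequality yields
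$$\Big|e_t-\frac{\xi A}{1-\xi B}\Big|\le C\omega\quad\text{on }I. \tag{13}$$
Set $h=\min\{h_0,\|e_1\|_\infty\}$. By continuity, $e_t(y_0)$ takes every value in one of the intervals $[0,h]$ and $[-h,0]$.

**Use of the dimension.** Choose equally spaced points $y_0,\dots,y_p$ spanning $I$. The numbers $B_i=B(y_i)$ are bounded and are separated by at least $\exp(-5)/p$. All $e_t$ lie in one linear space of dimension at most $p$. Hence there is a unit vector $(n_0,\dots,n_p)$ such that
$$\sum_in_i\,e_t(y_i)/A(y_i)=0\quad\text{for all }t.$$
Insert (13) and clear denominators. The polynomial
$$P(\xi)=\xi\sum_{i}n_i\prod_{j\ne i}(1-\xi B_j)$$
then satisfies $|P|\le C\omega$ on $[0,h]$ or on $[-h,0]$.

The coefficients of $P(\xi)/\xi$ are, in reverse order, those of $\tilde P(X)=\sum_in_i\prod_{j\ne i}(X-B_j)$. Since $\tilde P(B_i)=n_i\prod_{j\neq i}(B_i-B_j)$, some coefficient has modulus at least $1/C$. Thus $r\mapsto P(\pm hr)$ has a coefficient of modulus at least $h^{p+1}/C$. Equivalence of norms on polynomials of degree at most $p+1$ gives $h^{p+1}\le C\omega$. As $\|e_1\|_\infty\le Ch$, this proves (7).

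**Summation.** By (5) and Hölder's inequality, $\sum_{k<n}\omega_k\le\Gamma n^\beta\|\rho_0\|$. Therefore
$$\|u_n-u_0\|_\infty^{p+1}\le n^p\sum_{k<n}\|\delta_k\|_\infty^{p+1}\le Cn^{p+\beta}\|\rho_0\|.\qquad∎$$

## C Proof of Theorem 4.1

**Part (i).** By (3), the flow is $U_{s_0e^{-t}}$, and Lemma 2.1(iii) gives the first claim.

Let $e=w-w_*$ and $e^+$ be the rescaled errors before and after a full step. Linearizing (8) gives, for some constant $\gamma$,
$$(e^+)'+(1-2w)e^+=\gamma-e^2,\qquad e^+(0)=e^+(\ell)=0 .$$
Put $d(y)=|y-\ell/2|$ and $[e]=\sup|e|\exp(d)$, and suppose $[e]\le1$. By (10), the weight $\mu(y)=\exp\int_{\ell/2}^y(1-2w)$ is comparable to $\cosh^2(Ad/2)$, and hence to $\exp(d)$.

We have $(\mu e^+)'=\mu\gamma-\mu e^2$. By the boundary conditions, the two terms have equal integrals over $[0,\ell]$, so $\gamma\ge0$. It follows that $|\mu e^+|\le\int_0^\ell\mu e^2$, and so
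$$[e^+]\le C[e]^2 .$$
By (11), initially $[e]\le Cs_0$, while the initial error is at least $s_0/C$. A sufficiently small $s_0$ gives both $n=1$ and quadratic convergence. We fix such an $s_0$.

Finally, apply (4) with $n=1$ and $J_0\delta_0=-\rho_0$. This gives $1/C\le C\varepsilon+2\|\rho_1\|$, so $L(u_1)\ge1/C\ge e^\ell L(u_0)/C$.

**Part (ii).** Along the run, $\|\rho_k\|\le\varepsilon\le1/\ell$. Apply Lemma A.1 with $M=1+2/\ell$ to the rescaled exact direction. It gives
$$\|d_k\|_\infty+\ell^{-1}\|d_k'\|_\infty\le Ce^{\ell/2}\|\rho_k\|,\qquad\text{hence}\qquad\|Q(d_k)\|\le C\ell e^{\ell/2}\|\rho_k\|.$$
Since $\rho(u_k+\eta d_k)=(1-\eta)\rho_k+\eta^2Q(d_k)$, every $\eta\le(C\ell e^{\ell/2})^{-1}$ passes the test. Backtracking by halving finds a step of at least half this size. After $O(\ell e^{\ell/2})$ steps the residual has fallen by any prescribed constant factor, and Lemma 2.1(ii) concludes.

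**Part (iv).** Choose a constant $s_1\in(0,s_0)$ such that $U_{s_1}$ has at most half the error of $U_{s_0}$. Divide $[s_1,s_0]$ into intervals of length $h$. On each, interpolate $s\mapsto U_s$ by a polynomial of degree $p$ at equally spaced nodes that include the endpoints. Traversing these arcs from $s_0$ to $s_1$ gives steps of order $p$.

By (11), the rescaled interpolation error is at most $Ch^{p+1}$ in $C^2[0,\ell]$. By (8),
$$\|\rho_k\|\ge s_1\varepsilon,\qquad\|\rho_k\|-\|\rho_{k+1}\|=h\varepsilon,\qquad\omega_k\le h\varepsilon+C\ell h^{p+1}.$$
Take $h$ comparable to a sufficiently small multiple of $(\varepsilon/\ell)^{1/(p+\beta)}$. Then each term in the last bound is at most $\|\rho_k\|^\beta(h\varepsilon)^{1-\beta}$, so (5) holds. The number of steps is at most $1/h$.

**Part (iii).** Use the same run with $(p,\beta)=(1,\frac12)$. By (2) and (11), $\|J_k\delta_k\|\le h\varepsilon+C\ell h^2$. For a sufficiently small multiple in the choice of $h$,
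$$\|J_k\delta_k\|^2\le s_1h\varepsilon^2\le\|\rho_k\|^2-\|\rho_{k+1}\|^2,$$
which implies (G). ∎

## D Proof of Theorem 4.3

In this appendix $C$ is absolute, $\kappa>0$ is a sufficiently small absolute constant, and $\ell$ is large in terms of $\kappa,c,\alpha$. We use the sign of the quadratic remainder, as in the quasilinearization of Riccati equations [17].

The output weights are centered and independent, so $\mathbb E\|u_0\|_{H^2}^2\le C$ for every $m$. With probability at least $1-C_0/c^2$, we therefore have $\|u_0\|_{H^2}\le\kappa c/2$. On this event, $|w_0|+|w_0'|\le\kappa$ and $\|\rho_0\|\le Cc^2$. The rest of the proof is deterministic.

Let $w_k$ be the rescaled iterates and $z_k=1-w_k$. Define
$$\sigma_k=\prod_{i<k}\big(1-\tfrac{19}{20}\eta_i\big),\quad a_k=\kappa\sigma_k,\quad\xi_k=\tfrac32\log\frac1{\sigma_k},\quad\psi(y)=e^{\ell/16-y/4}.$$
Let $j$ be the first index with $\sigma_j<e^{-\ell/100}$, or $j=\infty$ if there is none. We prove for all $k\le j$ that

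- (I1) $F[w_k]\le a_k$ on $[0,\ell]$;
- (I2) $z_k\ge-\kappa$ on $[0,\ell]$;
- (I3) $z_k(\xi_k)\ge\frac16$;
- (I4) $w_k\ge-a_k-\psi$ on $[0,\ell]$.

These hold for $k=0$. Assume them for some $k<j$. We drop the index $k$ and mark the index $k+1$ by a superscript $+$.

**Step 1: the shape of the iterate.** By (I1), $z'\ge z(1-z)-a$. Hence $z'\ge\frac1{10}$ wherever $\frac16\le z\le\frac78$. By (I3), $z\ge\frac16$ on $[\xi,\ell]$. The first point $\bar y$ at which $z\ge\frac78$ satisfies
$$\bar y\le\xi+8\le\ell/50,\qquad w\le\tfrac18\ \text{ on }[\bar y,\ell]. \tag{14}$$

On $[0,\bar y)$ we have $\frac18<w\le1+\kappa$. On $[\bar y,\ell]$ we have $w'\le-w/2+a$ wherever $w\ge0$, so $w\le2a+e^{-(y-\bar y)/2}$. Together with (I4), these bounds give
$$|w|\le2a+\psi\quad\text{on }[0,\ell]. \tag{15}$$

For $t\le y$, let $E(t,y)=\exp(-\int_t^y(1-2w))$. The integrand is at least $-\frac43$ before $\bar y$ and at least $\frac34$ after it. Therefore
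$$E(0,y)+\int_0^yE(t,y)\,dt\le Ce^{4\bar y/3}\le C\sigma^{-2},\qquad E(t,\ell)\le e^{3\bar y-3(\ell-t)/4}. \tag{16}$$

**Step 2: the linearized equation.** Let $W$ be the rescaling of $u_k+d_k$, so that $w^+=(1-\eta)w+\eta W$. Put $\tau=e^{-\ell}\|\rho_0\|$. By (A) and (8),
$$W'+(1-2w)W=\zeta-w^2, \tag{17}$$
where $\operatorname{osc}\zeta$, $|W(0)-1|$ and $|W(\ell)|$ are at most $\tau$. Variation of constants gives
$$\int_0^\ell E(t,\ell)\zeta\,dt=W(\ell)-E(0,\ell)W(0)+\int_0^\ell E(t,\ell)w^2\,dt .$$
By (15), $|w|\le\frac12$ on $[\ell-1,\ell]$, so $\int_0^\ell E(t,\ell)\,dt\ge e^{-2}$. Moreover $w^2\le8a^2+2\psi^2$, and (16) gives
$$\int_0^\ell E(t,\ell)\psi^2\,dt\le4e^{3\bar y-3\ell/8}\le4e^{-0.3\ell}.$$
Thus $\|\zeta\|_\infty\le8a^2+C(\tau+e^{-0.3\ell})$. Since $a^2\ge\kappa^2e^{-\ell/50}$, for large $\ell$ we obtain
$$\|\zeta\|_\infty\le9a^2,\qquad\tau\le a^2. \tag{18}$$

**Step 3: proof of (I1) and (I2).** Expanding $F$ and using (17) and (18),
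$$F[w^+]=(1-\eta)F[w]+\eta\zeta-(w^+-w)^2\le a^+-(w^+-w)^2, \tag{19}$$
provided $9\kappa\le\frac1{20}$. This gives (I1).

The function $Z=1-W$ solves $Z'+(1-2w)Z=z^2-\zeta$ with $Z(0)\ge-\tau$. By (16) and (18),
$$Z\ge-Ca^2\sigma^{-2}=-C\kappa^2\ge-\kappa.$$
As $z^+=(1-\eta)z+\eta Z$, (I2) follows.

**Step 4: proof of (I3).** Let $v=z^++\frac1{72}$. For small $\kappa$,
$$v(\xi)\ge\tfrac{13}{72}-\eta\big(\tfrac16+\kappa\big)\ge\tfrac{13}{72}\big(1-\tfrac{19}{20}\eta\big).$$
At points $y\ge\xi$ where $z^+\le\frac16$, we have $z-z^+\ge\frac16-z^+\ge0$. There (19) yields
$$v'\ge z^+(1-z^+)+\big(\tfrac16-z^+\big)^2-a^+=\tfrac23z^++\tfrac1{36}-a^+\ge\tfrac23v.$$
Since $\xi^+-\xi=-\frac32\log(1-\frac{19}{20}\eta)$, we get $v\ge\frac{13}{72}$, that is $z^+\ge\frac16$, at some point of $[\xi,\xi^+]$. By (I1) for $w^+$, this inequality persists to the right. This proves (I3).

**Step 5: proof of (I4).** It suffices to show $W\ge-\phi$, where $\phi=a/20+\psi$.

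On $[0,\bar y)$ we have $|w|\le2$. So (16)–(18) give $W\ge-C\sigma^{-2}\ge-Ce^{\ell/50}$ on $[0,\bar y]$. On that interval $\psi\ge e^{\ell/16-\ell/200}$, which proves the claim there.

On $[\bar y,\ell]$,
$$(W+\phi)'+(1-2w)(W+\phi)=\zeta-w^2+\big(\tfrac34-2w\big)\psi+(1-2w)\tfrac a{20}.$$
By (15), either $|w|\le4a$ or $|w|\le2\psi$, so $w^2\le16a^2+2|w|\psi$. Also $2|w|\le\frac34-2w$, because $w\le\frac18$. The right-hand side is therefore at least $\frac3{80}a-25a^2\ge0$. Hence $W+\phi$ stays nonnegative, and the induction is complete.

**Step 6: conclusion.** For $k\le j$ we have $\xi_k\le\frac3{200}\ell+\frac32\log20$. So (14) holds for these indices, and $u_k\le c/4$ on $[\frac18,1]$.

Suppose $j<\infty$. Since $1-\frac{19}{20}\eta\ge e^{-3\eta}$ on $[0,1]$, we have $\sum_{i<j}\eta_i\ge\ell/300$. By (A),
$$\|\rho_j\|\le e^{-\alpha\ell/300}\|\rho_0\|\le1.$$
Theorem 3.1, started at $u_j$, gives $\|u_{j+n}-u_j\|_\infty\le c/4$ for all $n\le e^{\alpha\ell/400}$.

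In either case, $u_k\le c/2$ on $[\frac18,1]$ for all $k\le e^{\alpha\ell/400}$. Since $u_*\ge c$ on $[0,\frac12]$, the theorem follows. ∎

## E Proof of Proposition 4.5

We use the standard linearization of wide networks [18]. Gaussian moment bounds and Sobolev embedding show that, with probability at least $0.995$, the quantities
$$\|\mathcal N_{\theta_0}\|_{C^3},\qquad\max_{j\le3}\sup_x|\nabla_\theta\partial_x^j\mathcal N_{\theta_0}(x)|$$
are bounded independently of $m$. We work on this event.

For $j\le3$, the parameter Hessian of $\partial_x^j\mathcal N_\theta(x)$ is block diagonal. On the ball $|\theta-\theta_0|\le D$, its norm is at most
$$Cm^{-1/2}(1+D+\|\theta_0\|_\infty)^4. \tag{20}$$
For every fixed $D$, this tends to zero in probability as $m\to\infty$. Since $\|U_1'\|_\infty\le C\ell$, (2) also gives $L_N(\theta_0)\le C\varepsilon^2$.

**Part (i).** As in [1], factor the NTK as $K=\Lambda K_\Phi\Lambda^T$. Here $K_\Phi$ is the Gram matrix of the parameter gradients of $u_\theta(0)$, $u_\theta(1)$ and $\partial_x^ju_\theta(x_i)$ for $j\le2$. The rows of $\Lambda$ have disjoint supports, and each contains an entry $1$ or $-\nu/\sqrt N$. Hence $\Lambda\Lambda^T\succeq(\nu^2/N)\,\mathrm{Id}$.

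The functions $\tanh(ax+b)$, $a,b\in\mathbb R$, span a dense subspace of $C^2[0,1]$ [19, Theorem 4.1]. By the law of large numbers, the contribution of $W^1$ to $K_\Phi(\theta_0)$ thus converges to a positive definite matrix. Together with (20), this gives $\mu>0$, independent of $D$ and $m$, such that $K\succeq\mu\,\mathrm{Id}$ on the ball with probability tending to one.

Inside the ball, the flow multiplies the residual by $e^{-t}$ and has speed at most $e^{-t}\sqrt{2L_N(\theta_0)/\mu}$. For $D=2/\sqrt\mu$ it never leaves the ball, which proves (i).

**Part (ii).** Comparing an LM step with the zero step gives $\underline\lambda|\theta_{k+1}-\theta_k|^2\le2L_N(\theta_0)\le1$. The first $e^{\ell/3}$ iterates therefore lie in a ball whose radius is independent of $N$ and $m$. By (20), they are bounded in $C^3$ independently of $N$ and $m$. Moreover, $\delta_k$ differs from $\nabla_\theta u_{\theta_k}\cdot(\theta_{k+1}-\theta_k)$ by $o(1)$ in $C^2$ as $m\to\infty$.

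Consequently, the first components of $\rho_k$ and $J_k\delta_k$ are uniformly Lipschitz. Every norm on the right of (4) then differs by $o(1)$ from the corresponding collocation norm used by LM. This holds as $N,m\to\infty$ with $\ell$ and $\underline\lambda$ fixed, uniformly over the runs.

The collocation quantities satisfy (G), so the proof of Theorem 3.1 gives
$$\|u_{\theta_k}-u_{\theta_0}\|_\infty^2\le Ck^{3/2}\varepsilon+o(1).$$
By Lemma 2.1(iii), the error stays above $1/C$ for $k\le e^{\ell/3}/C$. Lemma 2.1(ii) then gives $\|\rho_k\|\ge\varepsilon/C$. For large $N$, it follows that $L_N(\theta_k)\ge\varepsilon^2/C\ge L_N(\theta_0)/C$. ∎
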